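# A computational threshold for Tikhonov regularization under a one-point nonlinearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual TIGRA method of Wang, Anzengruber, Ramlau and Han minimizes Tikhonov functionals with $\ell^p$ penalty, $1<p\le2$, under a nonlinearity condition imposed at all pairs of points. Convergence rates require this condition only at the exact solution. We ask whether the one-point condition, with constant $c$, also suffices for computation, when the derivative of the forward operator is $L$-Lipschitz and the source element has norm at most $\varrho<1/c$.

For $p=2$ the answer is decided by $\Theta=\varrho\sqrt{cL}$. If $\Theta<1$, a dual gradient iteration reaches the error $O(\sqrt\delta)$ at noise level $\delta$ in $O(1/\delta)$ steps, however large $L\varrho$ is. If $\Theta>1$, every randomized algorithm needs, in the worst case, a number of evaluations that is exponential in the dimension $n$, however small $c\varrho$ is. For fixed $\Theta>1$ and $c\varrho\le1/2$, the exponent has the exact order $c^2\varrho^2n$. For $p<2$, with $\Theta$ normalized by the convexity constant of the penalty, the threshold lies between $1/\sqrt2$ and $1$ and tends to $1$ as $c\varrho\to0$.

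*Keywords:* Nonlinear ill-posed problems, Tikhonov regularization, TIGRA, nonlinearity conditions, lower complexity bounds.

## 1. Introduction

The theory of Tikhonov regularization for a nonlinear ill-posed equation $F(x)=y$ has two parts. The first estimates the distance between a global minimizer of the Tikhonov functional and the exact solution $x^\dagger$. It goes back to Engl, Kunisch and Neubauer [3] and now covers convex penalties in Banach spaces [2, 5, 16].

The second part asks how such a minimizer, or an equally accurate point, can be found. In Hilbert spaces this is achieved by Ramlau's TIGRA method [14, 15] and by the schemes of Kokurin [10, 11]. Wang, Anzengruber, Ramlau and Han [20] extended TIGRA to

$$\Phi_\alpha(x)=\frac12\|F(x)-y^\delta\|^2+\frac\alpha p\|x\|_{\ell^p}^p,\qquad 1<p\le2,\tag{1.1}$$

where $F$ maps $\ell^p$ into a Hilbert space and $\|y-y^\delta\|\le\delta$. Further penalties are treated in [21].

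Both parts use a source element of norm at most $\varrho$ and a bound

$$\|F(x)-F(z)-F'(z)(x-z)\|\le c\,D(x,z)\tag{1.2}$$

in terms of the Bregman distance $D$ of the penalty. They do not use it in the same way. The convergence rates of Resmerita and Scherzer [16] need (1.2) only for $z=x^\dagger$, together with $c\varrho<1$. The analysis of the algorithm in [20] assumes (1.2) for *all* $x$ and $z$, together with $c\varrho<1/2$. It also assumes that $F'$ is Lipschitz continuous, but puts no restriction on the size of the Lipschitz constant $L$.

In this paper we determine how far the all-pairs condition can be relaxed to the one-point condition. Let $\|x^\dagger\|\le B$ and $c\varrho<1$, assume (1.2) only for $z=x^\dagger$, and put

$$\mu:=(p-1)B^{p-2},\qquad \Theta:=\varrho\sqrt{cL/\mu}.\tag{1.3}$$

Note that $\mu=1$ for $p=2$. Our results are the following.

- **Lower bound.** If $\Theta>1$, then any algorithm that accesses $F$ through local evaluations needs, in the worst case, at least of the order of $\exp(\kappa c^2\varrho^2n^{2-2/p})$ evaluations in dimension $n$ to achieve an error below $\kappa B$. Here $\kappa>0$ depends only on $p$ and $\Theta$. The bound holds for exact data and for randomized algorithms (Theorem 4.4).
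- **Matching convergence result.** If $p=2$ and $\Theta<1$, then a dual gradient iteration attains the Tikhonov rate $D=O(\delta)$ in $O(1/\delta)$ steps, independently of the dimension. For $p<2$ the same holds if $\Theta<\max\{1/\sqrt2,\,1-C_pc\varrho\}$, where $C_p$ depends only on $p$ (Theorem 3.3).
- **Sharpness of the exponent.** If $p=2$ and $c\varrho\le1/2$, then $O(n\exp(Cc^2\varrho^2n)\log(1/\delta))$ evaluations suffice for this rate, whatever the value of $L$. The constant $C$ is absolute (Theorem 5.1).

Thus, in Hilbert space, the accuracy of the regularized solution is governed by $c\varrho$, whereas the possibility of reaching this accuracy at a dimension-free cost is governed by the geometric mean of $c\varrho$ and $L\varrho$. Our positive results approximate $x^\dagger$ at the Tikhonov rate. They do not claim convergence to the exact minimizer of $\Phi_\alpha$ for a fixed $\alpha$.

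For $p=2$, the all-pairs condition is equivalent to $c$-Lipschitz continuity of $F'$, so [20] then concerns the diagonal $c=L$. The other convergence results known to us under this source condition either require $L\varrho$ to be small, as in [15, 18], or impose further conditions on $F'$ away from $x^\dagger$, as in [8]. One-point conditions weaker than ours are known to give convergence rates [5, 6]. Our hard examples satisfy these as well.

Several tools are borrowed. Up to a constant factor, our basic estimate (Theorem 3.1) is a form of Landau's inequality [12]. What matters here is its sharp constant for a sum of two vector-valued remainders. The iteration is mirror descent [13] applied to an exact penalty functional of the kind used in [2]. Hiding a direction by concentration of measure is a standard technique for lower bounds [13]. The closest instances concern functions that are uniformly close to a convex or a smooth function [7, 17, 19], where the tolerable perturbation is studied as a function of accuracy and dimension. In our problem the perturbation itself has a Lipschitz derivative, and this produces a threshold that does not depend on the dimension.

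Section 2 fixes the assumptions and the model of computation. Section 3 treats problems below the threshold, Section 4 contains the lower bounds, and Section 5 shows that the exponent is sharp for $p=2$. The more technical proofs are given in Section 6, and a list of constants follows the conclusions.

## 2. Preliminaries

Let $1<p\le2$ and $1/p+1/q=1$. The space $X$ is either $\ell^p$ or $\mathbb R^n$ with the $\ell^p$ norm, and $Y$ is a real Hilbert space. The norms of $X$, $X^*$ and $Y$ are all written $\|\cdot\|$, while $\|\cdot\|_2$ is the Euclidean norm. We put $f_p(x)=\frac1p\|x\|^p$ and $J_p(x)=\nabla f_p(x)=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$. The inverse of $J_p$ is $J_q$. Further,

$$D(z,x):=f_p(z)-f_p(x)-\langle J_p(x),z-x\rangle,$$

$$D^s(z,x):=D(z,x)+D(x,z)=\langle J_p(z)-J_p(x),z-x\rangle,$$

$$R_F(z,x):=F(z)-F(x)-F'(x)(z-x).$$

Throughout, $c,L,\varrho,B$ are positive numbers with $c\varrho<1$, and $\mu,\Theta$ are given by (1.3).

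**Assumption 2.1.** The operator $F:X\to Y$ is Fréchet differentiable, $F(x^\dagger)=y$, and:

- (i) $\|F'(x)-F'(z)\|\le L\|x-z\|$ for all $x,z\in X$.
- (ii) $\|R_F(x,x^\dagger)\|\le c\,D(x,x^\dagger)$ for all $x\in X$.
- (iii) $J_p(x^\dagger)=F'(x^\dagger)^*\omega$ for some $\omega\in Y$ with $\|\omega\|\le\varrho$.
- (iv) $\|x^\dagger\|\le B$, and $\|F'(x)\|\le K$ whenever $\|x\|\le B$.

Item (iv) only names two bounds that always exist. The essential change from [20, Assumption 2.5] is that the base point in (ii) is fixed.

We need two standard properties of the Bregman distance, the first with an explicit constant.

**Lemma 2.2.** *If $\|x\|,\|z\|\le B$, then*

$$D(z,x)\ge\frac\mu2\|z-x\|^2.\tag{2.1}$$

*Moreover, there is $m_p\ge2$, depending only on $p$, such that*

$$D^s(z,x)\le m_pD(z,x)\qquad\text{for all }x,z\in X.\tag{2.2}$$

*Proof.* Let $h=z-x$. Taylor's formula in each coordinate gives

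$$D(z,x)=(p-1)\int_0^1(1-t)\sum_{h_i\ne0}|x_i+th_i|^{p-2}h_i^2\,dt.$$

By Hölder's inequality, the sum is at least $\|x+th\|^{p-2}\|h\|^2\ge B^{p-2}\|h\|^2$. This proves (2.1).

Both sides of (2.2) are sums over coordinates. By homogeneity it suffices to consider scalars with $x\in\{0,1\}$. For $x=0$ the quotient $D^s/D$ equals $p$. For $x=1$ it is continuous in $z\neq1$, tends to $2$ as $z\to1$, and tends to $p$ as $|z|\to\infty$. Hence it is bounded. ∎

Items (ii) and (iii) imply, for all $x\in X$,

$$f_p(x)-f_p(x^\dagger)\ge(1-c\varrho)D(x,x^\dagger)+\langle\omega,F(x)-y\rangle.\tag{2.3}$$

In particular, $x^\dagger$ is the unique $f_p$-minimizing solution. Inserting (2.3) into $\Phi_\alpha(x_\alpha^\delta)\le\Phi_\alpha(x^\dagger)$ gives the known estimate (cf. [16] and [20, Theorem 2.7])

$$D(x_\alpha^\delta,x^\dagger)\le\frac{(\delta+\alpha\varrho)^2}{2\alpha(1-c\varrho)}\tag{2.4}$$

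for every global minimizer $x_\alpha^\delta$. So Tikhonov regularization with $\alpha=\delta/\varrho$ has the rate $O(\delta)$ on every problem considered below, including the hard ones.

**Definition 2.3.** A *deterministic algorithm with $N$ evaluations* chooses at most $N$ points of $X$, one after another, and then returns some $\hat x\in X$. At each chosen point it is told the germ of $F$, hence the value and all derivatives that exist there. Its choices may depend in any way on the earlier answers and on $X,Y,y^\delta,\delta,c,L,\varrho,B,K$. A *randomized algorithm* is a random choice of a deterministic one.

The evaluation points need not be bounded, and all other computations are free.

## 3. A dual gradient method below the threshold

### 3.1. An interpolation inequality

A gradient method linearizes $F$ at the current iterate $x$. Its analysis therefore involves $R_F(x^\dagger,x)$, whereas Assumption 2.1 (ii) bounds $R_F(x,x^\dagger)$. The next theorem controls both remainders. With $C_p:=2^{m_p}+1$, define

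$$\bar\Theta:=\begin{cases}\Theta,&p=2,\\ \min\{\sqrt2\,\Theta,\ \Theta+C_pc\varrho\},&p<2.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Let Assumption 2.1 hold. Then, for $\|x\|\le B$,*

$$\varrho\big(\|R_F(x,x^\dagger)\|+\|R_F(x^\dagger,x)\|\big)\le\bar\Theta\,D^s(x,x^\dagger).\tag{3.2}$$

For $p=2$ this says that the norms of the two remainders add up to at most $\sqrt{cL}\,\|x-x^\dagger\|^2$. The proof is given in Section 6.1.

Now let

$$w(x):=\varrho\,\frac{y^\delta-F(x)}{\|y^\delta-F(x)\|},\qquad g(x):=J_p(x)-F'(x)^*w(x),$$

with $w(x):=0$ if $F(x)=y^\delta$. Apart from this case, $g(x)=\alpha^{-1}\nabla\Phi_\alpha(x)$ for $\alpha=\|F(x)-y^\delta\|/\varrho$.

**Proposition 3.2.** *Let Assumption 2.1 hold and let $\|y-y^\delta\|\le\delta$. Then, for $\|x\|\le B$,*

$$\langle g(x),x-x^\dagger\rangle\ge(1-\bar\Theta)D^s(x,x^\dagger)-2\varrho\delta.$$

*Proof.* Write $h=x-x^\dagger$ and $w=w(x)$. We have

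$$F'(x^\dagger)h=F(x)-y-R_F(x,x^\dagger),\qquad F'(x)h=F(x)-y+R_F(x^\dagger,x).$$

Together with the source condition, this gives

$$\begin{aligned}\langle g(x),h\rangle={}&D^s(x,x^\dagger)-\langle\omega,R_F(x,x^\dagger)\rangle-\langle w,R_F(x^\dagger,x)\rangle\\&+\langle w-\omega,y^\delta-F(x)\rangle+\langle w-\omega,y-y^\delta\rangle.\end{aligned}$$

The second and third terms are bounded by (3.2). The fourth is nonnegative, because $w$ maximizes $\langle\cdot,y^\delta-F(x)\rangle$ over the ball of radius $\varrho$. The last is at least $-2\varrho\delta$. ∎

### 3.2. Convergence of the iteration

Suppose that $\bar\Theta<1$. The following method takes one dual gradient step for each regularization parameter, and reads that parameter off the current residual.

**Algorithm 1.** Choose any $x_0$ with $\|x_0\|\le B$. For $k=0,1,\dots$ set

$$\beta_k=\frac{2}{(1-\bar\Theta)(k+2)},\qquad z_k=J_q\big(J_p(x_k)-\beta_kg(x_k)\big),\qquad x_{k+1}=\frac{z_k}{\max\{1,\|z_k\|/B\}}.$$

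**Theorem 3.3.** *Let Assumption 2.1 hold with $\bar\Theta<1$, let $\|y-y^\delta\|\le\delta$, and put $G:=B^{p-1}+K\varrho$. Then, for all $k\ge1$,*

$$\frac\mu2\|x_k-x^\dagger\|^2\le D(x^\dagger,x_k)\le\frac{2\varrho\delta}{1-\bar\Theta}+\frac{2G^2}{\mu(1-\bar\Theta)^2(k+1)}.$$

*Proof.* First,

$$\langle J_p(z_k)-J_p(x_{k+1}),x^\dagger-x_{k+1}\rangle\le0.$$

This is clear if $x_{k+1}=z_k$. Otherwise $\|x_{k+1}\|=B\ge\|x^\dagger\|$, and $J_p(z_k)-J_p(x_{k+1})$ is a positive multiple of $J_p(x_{k+1})$, which gives the claim.

Let $E_k=D(x^\dagger,x_k)$. The three-point identity for $D$, the last inequality, (2.1) and $\|g(x_k)\|\le G$ yield

$$\begin{aligned}E_{k+1}-E_k&=\langle J_p(x_k)-J_p(x_{k+1}),x^\dagger-x_{k+1}\rangle-D(x_{k+1},x_k)\\&\le\beta_k\langle g(x_k),x^\dagger-x_{k+1}\rangle-\frac\mu2\|x_{k+1}-x_k\|^2\\&\le-\beta_k\langle g(x_k),x_k-x^\dagger\rangle+\frac{\beta_k^2G^2}{2\mu}.\end{aligned}$$

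Put $u_k=E_k-2\varrho\delta/(1-\bar\Theta)$ and $M=2G^2/(\mu(1-\bar\Theta)^2)$. Proposition 3.2 and $D^s(x_k,x^\dagger)\ge E_k$ give

$$u_{k+1}\le\frac{k}{k+2}u_k+\frac{M}{(k+2)^2}.$$

Hence $(k+1)(k+2)u_{k+1}\le k(k+1)u_k+M$. Summation gives $u_k\le M/(k+1)$ for $k\ge1$. ∎

By (2.2), the same rate holds for $D(x_k,x^\dagger)$. Thus the order of accuracy in (2.4) is reached after $O(1/\delta)$ steps and is kept from then on. The iteration does not use $\delta$.

## 4. Lower bounds above the threshold

In all constructions we may assume

$$B=\varrho=1,\qquad\text{so that}\qquad c<1,\quad\mu=p-1,\quad L=\mu\Theta^2/c.\tag{4.1}$$

Indeed, from a normalized problem $(\tilde F,\tilde x^\dagger)$ we obtain a general one by setting $F(x)=B^p\varrho^{-1}\tilde F(x/B)$ and $x^\dagger=B\tilde x^\dagger$. This preserves $c\varrho$ and $\Theta$, and multiplies $K$ by $B^{p-1}/\varrho$.

### 4.1. The extremal profile

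For $0<\zeta<1$, define $\psi:\mathbb R\to\mathbb R$ by $\psi(1)=0$ and

$$\psi'(t)=\begin{cases}\min\{|t|/\zeta,\ 1\},&t\le0,\\ \min\{t/\zeta,\ 1+\zeta(1-t)_+\},&t\ge0.\end{cases}\tag{4.2}$$

We write $S_a(t)=\operatorname{sgn}(t)(|t|-a)_+$ for soft thresholding. Composing $\psi$ with $S_\eta$ widens the critical point $t=0$ into a flat interval. The following lemma is proved in Section 6.2.

**Lemma 4.1.** *The function $\psi'$ is $1/\zeta$-Lipschitz and satisfies $0\le\psi'\le2$, $\psi'(0)=0$ and $\psi'(1)=1$. Also $\psi(0)=-1/(1+\zeta^2)$. For all $\eta\ge0$ and $u\in\mathbb R$,*

$$\big|\psi(S_\eta(1+\eta+u))-u\big|\le\frac{\zeta+4\eta}{2}\min\{u^2,4\},\tag{4.3}$$

*and the left-hand side vanishes for $u\ge0$.*

**Remark 4.2.** Let $p=2$ and let $x^\dagger=e_1$ be the first unit vector. The operator $F(x)=\psi(x_1)$ satisfies Assumption 2.1 with $c=\zeta$, $L=1/\zeta$ and $\varrho=1$, and it gives equality in (3.2) at $x=0$. The operator $F(x)=\psi(x_1)+x_1-1$ has the same $c$ and $L$, but $\varrho=\Theta=1/2$. It is covered by Theorem 3.3, although its smallest Lipschitz constant satisfies $L\varrho\to\infty$ as $\zeta\to0$.

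### 4.2. Two examples in infinite dimensions

We first show the mechanism in two simple cases. One is the boundary $\Theta=1$, and in the other the solution has a single nonzero coefficient.

**Proposition 4.3.** *Let $X=\ell^p$, $Y=\mathbb R$, $y^\delta=y=0$, $K=2B^{p-1}/\varrho$ and $N\in\mathbb N$.*

*(a) Let $p=2$ and $\Theta\ge1$. For every deterministic algorithm with $N$ evaluations that uses only values of $F$ and $F'$, there is a problem satisfying Assumption 2.1 on which $\|\hat x-x^\dagger\|\ge B$.*

*(b) Let $(p-1)\Theta>1$. There are operators $F_i$ satisfying Assumption 2.1 with $x^\dagger=Be_i$, $i\in\mathbb N$, with the following property. For every randomized algorithm with $N$ evaluations, the probability that its output for $F_i$ satisfies $\|\hat x-Be_i\|\ge B/2$ tends to $1$ as $i\to\infty$.*

*Proof.* We assume (4.1).

(a) Take $\zeta=c$. For every unit vector $v$, Lemma 4.1 with $\eta=0$ shows that $F_v(x)=\psi(\langle v,x\rangle)$ satisfies Assumption 2.1 with $x^\dagger=v$ and $\omega=1$. Run the algorithm with the answers $F=\psi(0)$ and $F'=0$. Then choose $v$ orthogonal to all evaluation points and to $\hat x$. All answers were correct for $F_v$, and $\|\hat x-v\|\ge1$.

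(b) Choose $0<\varepsilon\le1$ with $(1+\varepsilon)(1+4\varepsilon)\le\mu\Theta$. Put $\zeta=c/\Theta$, $\eta=\varepsilon\zeta$ and

$$F_i(x)=(1+\eta)^{-1}\psi\big(S_\eta((1+\eta)x_i)\big).$$

Then $F_i(e_i)=0$, $F_i'(e_i)=J_p(e_i)$ and $\|F_i'\|\le2$. The derivative is Lipschitz with constant $(1+\eta)/\zeta\le L$.

The remainder at $e_i$ vanishes for $x_i\ge1$. For $x_i<1$, (4.3) bounds it by $\frac{c\mu}2\min\{(x_i-1)^2,4\}$. This is at most $c$ times the $i$-th term of $D(x,e_i)$: use (2.1) in one dimension if $x_i\ge-1$, and monotonicity of that term if $x_i<-1$. So Assumption 2.1 holds.

Now run the algorithm on the constant operator $\psi(0)/(1+\eta)$. Its evaluation points and its output form a finite subset of $\ell^p$. For all large $i$, their $i$-th coordinates are therefore smaller than $\eta/(1+\eta)\le1/2$ in modulus. For such $i$ the run on $F_i$ is identical and $\|\hat x-e_i\|\ge1/2$. This holds for every outcome of the random choice, so dominated convergence finishes the proof. ∎

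### 4.3. An exponential lower bound

To reach the threshold $\Theta=1$ for all $p$, we place the hidden direction where (2.1) is nearly an equality. To obtain a quantitative bound for unrestricted evaluation points, we also let the flat region widen as $x$ grows. The outcome is our main result.

**Theorem 4.4.** *Let $1<p\le2$, $c\varrho<1$ and $\Theta>1$. There is $\kappa\in(0,1)$, depending only on $p$ and $\Theta$, such that the following holds for every even $n\ge2$ with $n\le\dim X$.*

*For every randomized algorithm with $N$ evaluations there is an operator $F:X\to\mathbb R^2$ that satisfies Assumption 2.1 with $y=0$ and $K=B^{p-1}/(\kappa\varrho)$, and for which the output from exact data obeys*

$$\|\hat x-x^\dagger\|\ge\kappa B\qquad\text{and}\qquad\|F(\hat x)-y\|\ge\kappa B^p/\varrho\tag{4.4}$$

*with probability at least*

$$1-2(N+1)\exp\big(-\kappa\,c^2\varrho^2\,n^{2/q}\big).$$

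*The operator depends only on the first $n$ coordinates.*

The proof rests on the following family, which is constructed in Section 6.3. Let $\Sigma$ be the set of $\sigma\in\{\pm1\}^n$ with $\sigma_{i+n/2}=-\sigma_i$ for $i\le n/2$.

**Lemma 4.5.** *Assume (4.1) and $\Theta>1$, and let $X=\mathbb R^n$ with $n$ even. There are a constant $\kappa=\kappa(p,\Theta)\in(0,1)$, an affine map $F_0:X\to\mathbb R^2$ and, for each $\sigma\in\Sigma$, an operator $F_\sigma$, a point $x_\sigma$ and an open set $U_\sigma\subset X$ such that:*

- *(a) Assumption 2.1 holds for $F_\sigma$ with $x^\dagger=x_\sigma$, $y=0$ and $K=1/\kappa$.*
- *(b) For $x\in U_\sigma$ we have $F_\sigma(x)=F_0(x)$, $\|x-x_\sigma\|\ge\kappa$ and $\|F_\sigma(x)\|\ge\kappa$.*
- *(c) For each $x\in X$, the fraction of $\sigma\in\Sigma$ with $x\notin U_\sigma$ is at most $2\exp(-\kappa c^2n^{2/q})$.*

*Proof of Theorem 4.4.* Assume (4.1). If $\dim X>n$, compose the operators with the projection onto the first $n$ coordinates, and replace each $U_\sigma$ by its preimage. The projection increases neither norms nor $D(\cdot,x_\sigma)$, so (a)–(c) remain true.

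Run a deterministic algorithm on $F_0$. This gives at most $N+1$ points, including the output, and they do not depend on $\sigma$. By (c), all of them lie in $U_\sigma$, except for a fraction of at most $2(N+1)\exp(-\kappa c^2n^{2/q})$ of the $\sigma$. If they do, the run on $F_\sigma$ receives the same answers, because $U_\sigma$ is open. Then (b) gives (4.4).

For a randomized algorithm, average over its random choice and select a $\sigma$ for which the probability of (4.4) is largest. ∎

**Remark 4.6.** The operators in Theorem 4.4 are weakly continuous, so Tikhonov minimizers exist, and they satisfy (2.4). Nevertheless, (4.4) gives $\Phi_\alpha(\hat x)\ge\kappa^2B^{2p}/(2\varrho^2)$, while $\min\Phi_\alpha\le\alpha B^p/p$. For small $\alpha$ the minimal value is thus missed by an arbitrarily large factor. For small $\delta$ the discrepancy principle, which terminates the dual TIGRA method, is not met. In $X=\ell^p$ we may let $n\to\infty$, and then no number $N$ of evaluations suffices for the whole class.

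## 5. The cost above the threshold in Hilbert space

For $p=2$, the exponent in Theorem 4.4 has the right order in both $n$ and $c\varrho$. The following result, proved in Section 6.4, needs no Lipschitz condition.

**Theorem 5.1.** *Let $p=2$, $X=\mathbb R^n$, $\|x^\dagger\|\le B$ and $\|y-y^\delta\|\le\delta$. Let Assumption 2.1 (ii), (iii) hold with $c\varrho<1$. There is a deterministic method which produces points $x_j$ with*

$$\|x_j-x^\dagger\|^2\le2^{-j}B^2+\frac{8\varrho\delta}{1-c\varrho},\qquad j=0,1,\dots,$$

*and which uses at most*

$$5n\Big(\frac{17}{1-c\varrho}\Big)^{2^{13}c^2\varrho^2n}\tag{5.1}$$

*values of $F$ to pass from $x_j$ to $x_{j+1}$.*

**Remark 5.2.** Fix $p=2$ and $\Theta>1$. Let $c\varrho\le1/2$, let $n$ be even, and take $\kappa$ and $K$ from Theorem 4.4. Let $N^*$ be the least number of evaluations that guarantees an error below $\kappa B$ from exact data with probability at least $1/2$. Theorems 4.4 and 5.1 give

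$$\tfrac14\exp(\kappa c^2\varrho^2n)-1\le N^*\le C'n\exp(Cc^2\varrho^2n),$$

where $C$ is absolute and $C'$ depends only on $\Theta$. Above the threshold, the number of evaluations is therefore polynomial in $n$ if and only if $c\varrho=O(\sqrt{(\log n)/n})$.

## 6. Proofs of selected results

### 6.1. Proof of Theorem 3.1

Let $h=x-x^\dagger$ and $d(t)=D(x^\dagger+th,x^\dagger)$, and put

$$a=R_F(x,x^\dagger),\qquad b=(F'(x)-F'(x^\dagger))h.$$

Then $R_F(x^\dagger,x)=b-a$, so we have to estimate $\|a\|+\|a-b\|$. For every $s\in\mathbb R$ we have

$$a+sb=R_F(x+sh,x^\dagger)-R_F(x+sh,x).$$

Assumption 2.1 (i), (ii) therefore give

$$\|a+sb\|\le c\,d(1+s)+\frac L2s^2\|h\|^2.\tag{6.1}$$

*The case $p=2$.* Here $d(t)=t^2\|h\|^2/2$ and $D^s(x,x^\dagger)=\|h\|^2$. At the two points

$$s_\pm=\frac{-c\pm\sqrt{cL}}{c+L},$$

the right-hand side of (6.1) equals $\frac{cL}{c+L}\|h\|^2$.

Consider the uniform distribution on $\{s_-,s_+\}$, and the distribution with weights $\frac L{c+L}$ at $0$ and $\frac c{c+L}$ at $-1$. Both have mean $-c/(c+L)$ and variance $cL/(c+L)^2$. Since $Y$ is a Hilbert space, $\|a+sb\|^2$ is a polynomial in $s$ of degree at most two, so its two averages agree:

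$$\frac{L\|a\|^2+c\|a-b\|^2}{c+L}=\frac{\|a+s_+b\|^2+\|a+s_-b\|^2}2\le\Big(\frac{cL}{c+L}\Big)^2\|h\|^4.$$

By the Cauchy–Schwarz inequality,

$$(\|a\|+\|a-b\|)^2\le\Big(\frac1L+\frac1c\Big)\big(L\|a\|^2+c\|a-b\|^2\big)\le cL\|h\|^4.$$

This is (3.2).

*The case $p<2$.* Put $d_1=D(x,x^\dagger)$, $d_2=D(x^\dagger,x)$, $\lambda=\sqrt{cL/\mu}$ and $s_0=\sqrt{c\mu/L}$. Then $c=\lambda s_0$, $L/\mu=\lambda/s_0$ and $\varrho\lambda=\Theta$. We have to show

$$\|a\|+\|a-b\|\le\lambda\min\{\sqrt2,\,1+C_ps_0\}(d_1+d_2).\tag{6.2}$$

By (2.1), $\frac L2\|h\|^2\le\frac\lambda{s_0}\min\{d_1,d_2\}$. The Lipschitz condition alone thus gives

$$\|a\|+\|a-b\|\le L\|h\|^2\le\frac\lambda{s_0}(d_1+d_2).\tag{6.3}$$

For $0<s\le1$ we have $d(1-s)\le d_1$ and $s(a-b)=(a-sb)-(1-s)a$. Hence, by (6.1),

$$\|a\|+\|a-b\|\le\frac{\|a\|+\|a-sb\|}{s}\le\lambda\Big(\frac{2s_0}sd_1+\frac s{s_0}d_2\Big).$$

The choice $s=\sqrt2s_0$ gives the factor $\sqrt2$ in (6.2) if $\sqrt2s_0\le1$. Otherwise this factor follows from (6.3).

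For the second factor we may assume $s_0\le1$, again by (6.3). Inequality (2.2) says that $td'(t)\le m_pd(t)$. It follows that

$$d(1\pm s_0)\le(1+s_0)^{m_p}d_1\le\big(1+(2^{m_p}-1)s_0\big)d_1.$$

Using (6.1) at $\pm s_0$, we find

$$\|b\|\le\frac{\|a+s_0b\|+\|a-s_0b\|}{2s_0}\le\lambda\big(1+(2^{m_p}-1)s_0\big)d_1+\lambda d_2.$$

Since $\|a\|+\|a-b\|\le2\lambda s_0d_1+\|b\|$, this gives the factor $1+C_ps_0$. ∎

### 6.2. Proof of Lemma 4.1

The statements on $\psi'$ are immediate from (4.2). Let $\chi(t)=\psi(t)-(t-1)$ and $t_\pm=\zeta(\zeta\pm1)/(1+\zeta^2)$, so that $-\zeta<t_-<0<t_+<1$. Integrating (4.2) gives

$$\chi(t)=\begin{cases}0,&t\ge1,\\ -\frac\zeta2(1-t)^2,&t_+\le t\le1,\\ -\frac\zeta2(1-t)^2+\frac{1+\zeta^2}{2\zeta}(t-t_+)^2,&0\le t\le t_+,\\ \ \ \,\frac\zeta2(1-t)^2-\frac{1+\zeta^2}{2\zeta}(t-t_-)^2,&-\zeta\le t\le0,\\ \chi(-\zeta),&t\le-\zeta.\end{cases}$$

At $t=0$, the third and fourth expressions both have value $\zeta^2/(1+\zeta^2)$ and derivative $-1$. This also gives the value of $\psi(0)$. We claim that

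$$|\chi(t)|\le\frac\zeta2\min\{(1-t)^2,4\}.\tag{6.4}$$

As $\chi$ is constant on each side of $[-\zeta,1]$ and vanishes for $t\ge1$, it suffices to prove $|\chi(t)|\le\frac\zeta2(1-t)^2$ on this interval.

- On $[t_+,1]$ we have equality.
- On $[-\zeta,0]$ the upper bound is read off the formula. Moreover, $\chi'\le0$ gives $\chi\ge\chi(0)>0$.
- On $[0,t_+]$ the lower bound is read off the formula. The function $\frac\zeta2(1-t)^2-\chi(t)$ has second derivative $\zeta-1/\zeta<0$ and is nonnegative at both endpoints, which gives the upper bound.

Now put $s=S_\eta(1+\eta+u)$. If $u\ge-1$, then $s=1+u$, and the left-hand side of (4.3) is $|\chi(1+u)|$. If $u<-1$, then $s\le0$ and $0\le s-1-u\le2\eta$, so $|s-1|\le|u|$. In this case

$$|\psi(s)-u|\le|\chi(s)|+2\eta\le\Big(\frac\zeta2+2\eta\Big)\min\{u^2,4\},$$

because $\min\{u^2,4\}\ge1$. ∎

### 6.3. Proof of Lemma 4.5

*Parameters.* For $0<\varepsilon\le1/8$ let

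$$T=\tfrac12\big(1-(1-2\varepsilon)^{q-1}\big),\qquad Q=(1+2\varepsilon)^{q-2}.$$

Since $q-1=1/\mu\geq1$, we have $\mu T\le\varepsilon$, and $\mu T/\varepsilon\to1$ as $\varepsilon\to0$. We can therefore fix $\varepsilon=\varepsilon(p,\Theta)$ such that

$$(1+\varepsilon)^2(1+8\varepsilon)\,Q\,\frac{\varepsilon}{\mu T}\le\Theta.$$

Put

$$\zeta=\frac c\Theta,\qquad\eta=\varepsilon\zeta,\qquad\tau=\frac T{1+\eta},\qquad A=\varepsilon(1+\varepsilon)\tau,\qquad\kappa=\Big(\frac{\varepsilon T}{12\Theta}\Big)^2.$$

Then $\zeta<1$, $\eta\le\varepsilon$, $T/2\le\tau\le1$, and

$$\frac{AQ(1+8\varepsilon)}{\mu\tau^2}\le\Theta.\tag{6.5}$$

*The solutions.* The vectors $v_0=n^{-1/q}(1,\dots,1)$ and $v_\sigma=n^{-1/q}\sigma$ have norm one in $X^*$. Let

$$\xi_\sigma=(1-\varepsilon)v_0+\varepsilon v_\sigma,\qquad x_\sigma=J_q(\xi_\sigma)=n^{-1/p}(1-T+T\sigma_i)_{i\le n}.$$

Then $\|x_\sigma\|_2\le\|x_\sigma\|\le1$. Since $\sum_i\sigma_i=0$, we have $\langle v_0,x_\sigma\rangle=1-T$ and $\langle v_\sigma,x_\sigma\rangle=T$.

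*The operators.* Define

$$\nu(x)=1+\tfrac12(\|x\|_2-2)_+^2-\tfrac12(\|x\|_2-3)_+^2.$$

This function satisfies

$$\max\{1,\|x\|_2/3\}\le\nu(x)\le1+(\|x\|_2-2)_+.\tag{6.6}$$

Its gradient is the difference of the Euclidean projections onto the balls of radii $3$ and $2$. So $\nabla\nu$ is bounded by $1$ and is $2$-Lipschitz in the Euclidean norm. Since $p\le2\le q$, both bounds also hold for $\nabla\nu:X\to X^*$. We set

$$s(x)=S_{\eta\nu(x)}\big(\langle v_\sigma,x\rangle/\tau\big),\qquad H(x)=A\,\psi(s(x)),$$

$$F_\sigma(x)=\Big(\frac{\langle v_0,x\rangle-1+T}{\varepsilon},\ H(x)\Big),\qquad U_\sigma=\{x:|\langle v_\sigma,x\rangle|<\eta\tau\nu(x)\}.$$

The map $F_0$ is obtained by replacing $H$ with the constant $A\psi(0)$.

*Proof of (a).* Writing $t=\langle v_\sigma,x\rangle/\tau$, we have

$$\psi(s(x))=\psi\big((t-\eta\nu(x))_+\big)+\psi\big(-(-t-\eta\nu(x))_+\big)-\psi(0).$$

As $\psi'(0)=0$, it follows that $H$ is continuously differentiable, with

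$$\nabla H(x)=A\Big(\psi'(s(x))\frac{v_\sigma}\tau-\eta\operatorname{sgn}(s(x))\,\psi'(s(x))\nabla\nu(x)\Big).$$

Hence $\|\nabla H\|\le2\varepsilon(1+\varepsilon)^2\le1$ and $\|F_\sigma'\|\le1+1/\varepsilon\le1/\kappa$. This gives Assumption 2.1 (iv).

The functions $\psi'$ and $\operatorname{sgn}\cdot\,\psi'$ are both $1/\zeta$-Lipschitz and bounded by $2$, and $s$ is $(1/\tau+\eta)$-Lipschitz. The first component of $F_\sigma$ is affine. By (6.5), the Lipschitz constant of $F_\sigma'$ is therefore at most

$$A\Big(\frac{(1/\tau+\eta)^2}\zeta+4\eta\Big)\le\frac{A(1+8\varepsilon)}{\zeta\tau^2}\le\frac{\mu\Theta}\zeta=L.$$

This is (i).

At $x_\sigma$ we have $\nu=1$, $\nabla\nu=0$ and $s=1$. So $F_\sigma(x_\sigma)=0$ and $\nabla H(x_\sigma)=\varepsilon(1+\varepsilon)v_\sigma$. The vector

$$\omega=\Big(\varepsilon(1-\varepsilon),\ \frac1{1+\varepsilon}\Big)$$

satisfies $\|\omega\|\le\omega_1+\omega_2\le1$ and $F_\sigma'(x_\sigma)^*\omega=\xi_\sigma=J_p(x_\sigma)$. This is (iii).

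For (ii), let $u=\langle v_\sigma,x-x_\sigma\rangle/\tau$ and $\bar u=\min\{|u|,2\}$. Then $t=1+\eta+u$ and $|s(x)-S_\eta(t)|\le\eta(\nu(x)-1)$. Lemma 4.1 gives

$$\|R_{F_\sigma}(x,x_\sigma)\|=A\,|\psi(s(x))-u|\le\frac{A(\zeta+4\eta)}2\bar u^2+2A\eta(\nu(x)-1).\tag{6.7}$$

We compare both terms with $D(x,x_\sigma)$.

The entries of $\xi_\sigma$ and $v_\sigma$ are at most $n^{-1/q}$ in modulus. So the second derivative of $b\mapsto f_q(\xi_\sigma+bv_\sigma)$ is at most $Q/\mu$ for $|b|\le2\varepsilon$. For such $b$, Young's inequality yields

$$\begin{aligned}D(x,x_\sigma)&=f_p(x)+f_q(\xi_\sigma)-\langle\xi_\sigma,x\rangle\\&\ge b\langle v_\sigma,x\rangle-f_q(\xi_\sigma+bv_\sigma)+f_q(\xi_\sigma)\ \ge\ b\tau u-\frac{Qb^2}{2\mu}.\end{aligned}$$

The choice $b=\operatorname{sgn}(u)\mu\tau\bar u/Q$ is admissible, since $\mu\tau\le\varepsilon$. It gives

$$\bar u^2\le\frac{2Q}{\mu\tau^2}D(x,x_\sigma).\tag{6.8}$$

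Next, with $r=\|x\|$,

$$D(x,x_\sigma)\ge\frac{r^p}p+\frac{\|x_\sigma\|^p}q-\|x_\sigma\|^{p-1}r.$$

The right-hand side is nonnegative, and for $r\ge2$ its derivative in $r$ is at least $2^{p-1}-1\ge\mu/2$. Together with (6.6), this gives

$$\nu(x)-1\le(\|x\|-2)_+\le\frac2\mu D(x,x_\sigma).\tag{6.9}$$

We insert (6.8) and (6.9) into (6.7), and use $\tau\le1\le Q$ and (6.5):

$$\|R_{F_\sigma}(x,x_\sigma)\|\le\frac{AQ(\zeta+8\eta)}{\mu\tau^2}D(x,x_\sigma)\le\Theta\zeta\,D(x,x_\sigma)=c\,D(x,x_\sigma).$$

*Proof of (b).* On $U_\sigma$ we have $s=0$. Hence $F_\sigma=F_0$ there, and

$$\|F_\sigma(x)\|\ge A|\psi(0)|\ge\varepsilon T/4\ge\kappa.$$

If $\|x\|_2>2$, then $\|x-x_\sigma\|\ge1$. Otherwise $\nu(x)=1$, and

$$\|x-x_\sigma\|\ge\langle v_\sigma,x_\sigma-x\rangle\ge T-\eta\tau=\tau\ge\kappa.$$

*Proof of (c).* For independent uniform signs $\sigma_i$, Hoeffding's inequality [4] states that

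$$\mathbb P\Big(\Big|\sum_i\sigma_ia_i\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ia_i^2}\Big).$$

We have $\langle v_\sigma,x\rangle=n^{-1/q}\sum_{i\le n/2}\sigma_ia_i$ with $a_i=x_i-x_{i+n/2}$. By (6.6), $\sum_ia_i^2\le2\|x\|_2^2\le18\nu(x)^2$. The fraction of $\sigma$ with $x\notin U_\sigma$ is therefore at most $2\exp(-\eta^2\tau^2n^{2/q}/36)$. Finally, $\eta\tau\ge\varepsilon cT/(2\Theta)$ gives $\eta^2\tau^2/36\ge\kappa c^2$. ∎

### 6.4. Proof of Theorem 5.1

Let $x_0=0$, $r_0=B$ and $r_{j+1}^2=\frac12r_j^2+4\varrho\delta/(1-c\varrho)$. Given $x_j$ with $\|x_j-x^\dagger\|\le r:=r_j$, it suffices to find $x_{j+1}$ with $\|x_{j+1}-x^\dagger\|\le r_{j+1}$.

*The case $c\varrho\le1/64$.* We use a known block construction of polytopes with few vertices, cf. [1, 9]. Split the coordinates into $m=\min\{n,\lfloor(64c\varrho)^{-2}\rfloor\}$ blocks of size at most $\lceil n/m\rceil$. In each block choose a maximal $\frac12$-separated subset of the unit sphere, and let $Z$ be the union of these sets. A volume comparison gives $|Z|\le m5^{\lceil n/m\rceil}$, which is at most (5.1).

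Every unit vector $v$ has a block of norm at least $m^{-1/2}$. Hence

$$\max_{z\in Z}\langle v,z\rangle\ge\gamma:=\frac1{2\sqrt m}\ge32c\varrho,$$

and the convex hull of $Z$ contains the ball of radius $\gamma$.

Evaluate $F$ on $x_j+rZ$, and choose an affine map $\hat F$ that differs from $F$ by at most $2cr^2$ at these points. Such a map exists, because $F_\dagger(x)=y+F'(x^\dagger)(x-x^\dagger)$ qualifies by (ii). The affine map $E=\hat F-F_\dagger$ is bounded by $4cr^2$ on $x_j+rZ$, and hence on the ball of radius $\gamma r$ around $x_j$. The identity

$$E(x_j+h)=\frac{\gamma+1}{2\gamma}E(x_j+\gamma h)+\frac{\gamma-1}{2\gamma}E(x_j-\gamma h)$$

shows that $\|E\|\le4cr^2/\gamma$ on the ball of radius $r$ around $x_j$.

Let $x_{j+1}$ minimize $f_2(x)+\varrho\|\hat F(x)-y^\delta\|$ over this ball, which contains $x^\dagger$. The source condition and a comparison with $x^\dagger$ give

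$$\frac12\|x_{j+1}-x^\dagger\|^2\le f_2(x_{j+1})-f_2(x^\dagger)+\varrho\|F_\dagger(x_{j+1})-y\|\le2\varrho\Big(\frac{4cr^2}\gamma+\delta\Big).$$

So $\|x_{j+1}-x^\dagger\|^2\le r^2/2+4\varrho\delta\le r_{j+1}^2$.

*The case $c\varrho>1/64$.* Let $\varepsilon=\frac12\sqrt{1-c\varrho}$, and let $Z$ be a maximal $\varepsilon r/2$-separated subset of the ball of radius $2r$ around $x_j$. Then $|Z|\le(1+8/\varepsilon)^n$, which is again at most (5.1). Evaluate $F$ on $Z$ and minimize

$$\mathcal E(\pi)=\sum_{z\in Z}\pi_zf_2(z)+\varrho\Big\|\sum_{z\in Z}\pi_zF(z)-y^\delta\Big\|$$

over all probability vectors $\pi$. For a minimizer $\pi$, put $x_{j+1}=\sum_z\pi_zz$. Averaging (2.3) gives

$$\mathcal E(\pi)\ge f_2(x^\dagger)+\frac{1-c\varrho}2\|x_{j+1}-x^\dagger\|^2-\varrho\delta.$$

For every unit vector $v$, some $z\in Z$ lies within $\varepsilon r/2$ of $x^\dagger+\frac{\varepsilon r}2v$. This point satisfies $\|z-x^\dagger\|\le\varepsilon r$ and $\langle v,z-x^\dagger\rangle\ge0$. By the separation theorem, $x^\dagger$ is the barycenter of a probability vector $\pi^*$ supported within distance $\varepsilon r$ of $x^\dagger$.

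When $f_2$ and $F$ are expanded at $x^\dagger$, the linear terms average to zero under $\pi^*$. Thus (ii) gives $\mathcal E(\pi^*)\le f_2(x^\dagger)+\varepsilon^2r^2+\varrho\delta$. From $\mathcal E(\pi)\le\mathcal E(\pi^*)$ we conclude that

$$\|x_{j+1}-x^\dagger\|^2\le\frac{2\varepsilon^2r^2+4\varrho\delta}{1-c\varrho}=r_{j+1}^2.\qquad∎$$

## 7. Conclusions

The all-pairs nonlinearity condition of the dual TIGRA method cannot simply be replaced by the one-point condition from the theory of convergence rates. However small $c\varrho$ is, the resulting class contains problems that are exponentially hard for all algorithms based on local evaluations. The replacement becomes possible, for the purpose of attaining the Tikhonov rate, once $\Theta$ is restricted.

For $p=2$ the restriction is known exactly. A deterministic method using $F$ and $F'$ at a cost independent of the dimension exists if and only if $cL\varrho^2<1$. For $p<2$ we have not decided the range $\max\{1/\sqrt2,\,1-C_pc\varrho\}\le\Theta\le1$, nor whether the power $n^{2/q}$ in Theorem 4.4 is optimal.

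## List of constants

| Symbol | Value or meaning | Reference |
|---|---|---|
| $c,L,\varrho,B,K$ | bounds that define the problem class | Assumption 2.1 |
| $\mu$ | $(p-1)B^{p-2}$ | (1.3) |
| $\Theta$ | $\varrho\sqrt{cL/\mu}$ | (1.3) |
| $m_p$ | constant in $D^s\le m_pD$ | Lemma 2.2 |
| $C_p$ | $2^{m_p}+1$ | Section 3.1 |
| $\bar\Theta$ | $\Theta$ if $p=2$, otherwise $\min\{\sqrt2\Theta,\Theta+C_pc\varrho\}$ | (3.1) |
| $G$ | $B^{p-1}+K\varrho$ | Theorem 3.3 |
| $\kappa$ | $(\varepsilon T/(12\Theta))^2$ | Section 6.3 |
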